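\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Ridge Optimality\\ Under Bounded Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the variance of treatment effects is bounded, Kwon and Sun show that generalized ridge regression attains the bias-variance frontier and gives the shortest fixed-length confidence interval (CI) based on a linear estimator. This paper derives both claims from the ridge normal equations and the connectedness of an interval. The proof uses no modulus of continuity, convex duality, or limiting estimator, and it is the same with or without overlap. A separate argument shows that a length-minimizing penalty exists whenever the bound is positive.
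\end{abstract}

\noindent\texttt{Key words:} bias-aware inference, limited overlap, ridge regression

\smallskip
\noindent\texttt{JEL classification codes:} C12, C13, C21.

\section{Introduction}

A researcher who wants an average treatment effect usually has two regressions to choose from. The short regression gives every unit the same effect, which is precise but can miss the target. The long regression interacts treatment with covariates, which removes the bias but adds noise and may leave the target unidentified. \citet{KS} bound the variance of the conditional average treatment effects (VCATE) by $C^2$ and put a ridge penalty $\lambda$ on the interactions. Their main result, Theorem~1, makes two claims. Each ridge estimator has the least variance that its worst-case bias allows. Moreover, tuning $\lambda$ for CI length, a procedure they call \texttt{regulaTE}, gives an interval that no linear estimator can shorten.

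The second claim needs more than the first, because a better interval might sit at a point of the frontier that the ridge family misses. The usual way to exclude this is to characterize the whole frontier by convex duality.

This paper obtains both claims from a single inequality. For a suitable matrix $Z$, a linear estimator $a'Y$ with bounded bias has standard deviation $\sigma\norm{a}$ and worst-case bias $C\norm{Z'a}$. The normal equations show that the ridge weights $a_\lambda$ satisfy
\[
n\lambda\norm{a_\lambda}^2+\norm{Z'a_\lambda}^2\le n\lambda\norm{a}^2+\norm{Z'a}^2 .
\]
At every $\lambda$, ridge therefore does at least as well as $a$ in bias or in variance. Up to any given tolerance, it does as well in bias when $\lambda$ is small and in variance when $\lambda$ is large. Since $(0,\infty)$ is connected, some $\lambda$ meets both tolerances. The frontier never has to be characterized.

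\medskip
\noindent\textbf{Related literature. }
First, the theorem is due to \citet{KS}. They deduce it from Theorem~2.1 of \citet{AKK}, which covers general seminorms and rests on the theory of \citet{Donoho}, \citet{Low}, and \citet{AK18}. Second, the displayed inequality is classical, and no novelty is claimed for it or for its use in the first claim. It expresses the linear minimax property of ridge regression \citep{Li}. It is also the Gauss--Markov theorem for a mixed model \citep{Robinson}, and a version of the equivalence between ridge regression and balancing weights \citep{HMZ,BDFO}. Third, the most elementary treatment of CI length that I know is the Lagrangian one of \citet[Section~2.2 and Remark~3.1]{AK21}, for moment conditions with an $\ell_2$ bound on misspecification. Finally, the principle of optimizing an increasing function of two criteria along a path of weighted-sum solutions goes back to \citet{Geoffrion}. The contribution here is the connectedness argument, which justifies that principle for the ridge path without multipliers or endpoints. I know of no earlier use of it for bias-aware CIs, although so elementary a device may well have appeared elsewhere.

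Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:main} gives the results. Section~\ref{sec:compare} compares the argument with earlier ones, and Section~\ref{sec:conclusion} closes. The Appendix contains the proofs not given in the text.

\section{Setup}\label{sec:setup}

The model is that of \citet{KS}:
\[
Y=D\beta+W\gamma+(D\circ\tilde X_{-1})\delta+\varepsilon,
\qquad \delta'V_x\delta\le C^2,
\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
with $\sigma>0$ known. The treatment $D\in\R^n$, the controls $W\in\R^{n\times p}$, and the centered interactions $D\circ\tilde X_{-1}\in\R^{n\times k}$ are fixed, and $\beta$ is the target. As in that paper, $V_x$ is positive definite and $[D,W]$ has full column rank. No rank condition involves the interactions, so overlap may fail.

Put $Z=(D\circ\tilde X_{-1})V_x^{-1/2}$, $\eta=V_x^{1/2}\delta$, $M=[D,W,Z]$, and $\theta=(\beta,\gamma',\eta')'$. Then $Y=M\theta+\varepsilon$, and the parameter space is $\Theta_C=\{\theta:\norm{\eta}\le C\}$.

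\subsection{Linear estimators}\label{sec:linear}

For nonrandom $a\in\R^n$, the bias of $a'Y$ is $(a'D-1)\beta+a'W\gamma+a'Z\eta$. Its supremum over $\Theta_C$ is infinite unless $a$ belongs to
\[
\A=\{a\in\R^n: D'a=1,\ W'a=0\}.
\]
For $a\in\A$, Cauchy--Schwarz shows that the bias ranges over $[-b(a),b(a)]$, where $b(a)=C\norm{Z'a}$. The standard deviation is $s(a)=\sigma\norm{a}>0$.

For $\lambda\in(0,\infty)$, generalized ridge regression minimizes $n^{-1}\norm{Y-M\theta}^2+\lambda\norm{\eta}^2$. Let $J=\operatorname{diag}(0_{1+p},I_k)$ and $G_\lambda=M'M+n\lambda J$. This matrix is positive definite, because $\theta'G_\lambda\theta=0$ forces $\eta=0$ and then $D\beta+W\gamma=0$. The ridge estimate of $\beta$ is thus $\hat\beta_\lambda=a_\lambda'Y$, where
\[
a_\lambda=MG_\lambda^{-1}e_1
\]
and $e_1$ is the first coordinate vector. These weights are continuous in $\lambda$.

The short regression of $Y$ on $[D,W]$ has weights $a_s=H_WD/(D'H_WD)$, where $H_W=I-W(W'W)^{-1}W'$.

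\subsection{Fixed-length confidence intervals}

For $h,b\ge0$ and $s>0$, a $N(\pm b,s^2)$ variable lies in $[-h,h]$ with probability
\begin{equation}\label{eq:P}
P(h,b,s)=\Phi\Big(\frac{h-b}{s}\Big)+\Phi\Big(\frac{h+b}{s}\Big)-1,
\end{equation}
where $\Phi$ is the standard normal distribution function, with density $\phi$. The function $P$ is continuous and strictly increasing in $h$. It is nonincreasing in $b$, since $\phi((h+b)/s)\le\phi((h-b)/s)$. If $P\ge1/2$, then $h>b$, because $P<\Phi((h-b)/s)$. In that case both numerators in \eqref{eq:P} are positive, and lowering $s$ raises $P$. Hence
\begin{equation}\label{eq:mono}
P(h,\bar b,\bar s)\ge\tfrac12,\quad b\le\bar b,\quad s\le\bar s
\quad\Longrightarrow\quad P(h,b,s)\ge P(h,\bar b,\bar s).
\end{equation}

For $a\in\A$, the interval $a'Y\pm h$ has worst-case coverage $P(h,b(a),s(a))$. The smallest half-length valid at level $1-\alpha$, denoted $\chi(a)$, is therefore the root of
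\[
P(\chi(a),b(a),s(a))=1-\alpha .
\]
Equivalently, $\chi(a)=s(a)\operatorname{cv}_\alpha(b(a)/s(a))$, where $\operatorname{cv}_\alpha(r)$ is the $1-\alpha$ quantile of $|N(r,1)|$. Shifting the interval by a constant $c$ cannot help, as it replaces $b(a)$ with $b(a)+|c|$. Weights outside $\A$ have unbounded bias and give no valid interval of finite length.

For $C>0$, the \texttt{regulaTE} CI is $\hat\beta_\lambda\pm\chi(a_\lambda)$ at a penalty $\lambda=\lambda_C^*$ that minimizes $\chi(a_\lambda)$. For $C=0$, it is $a_s'Y\pm\chi(a_s)$.

\section{Optimality of the ridge confidence interval}\label{sec:main}

\subsection{The bias-variance trade-off}\label{sec:tradeoff}

Let $K_\lambda=n\lambda I_n+ZZ'$, a positive definite matrix.

\begin{lemma}[Ridge inequality]\label{lem:ridge}
For every $\lambda\in(0,\infty)$, the weights $a_\lambda$ lie in $\A$, and
\begin{equation}\label{eq:orth}
(a-a_\lambda)'K_\lambda a_\lambda=0\qquad\text{for all }a\in\A.
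\end{equation}
Hence every $a\in\A$ satisfies
\begin{equation}\label{eq:key}
n\lambda\norm{a_\lambda}^2+\norm{Z'a_\lambda}^2\le n\lambda\norm{a}^2+\norm{Z'a}^2,
\end{equation}
with equality only if $a=a_\lambda$.
\end{lemma}

\begin{proof}
Let $t=G_\lambda^{-1}e_1$, so that $a_\lambda=Mt$, and let $v$ hold the last $k$ entries of $t$. The three blocks of the identity $M'a_\lambda=e_1-n\lambda Jt$ are
\[
D'a_\lambda=1,\qquad W'a_\lambda=0,\qquad Z'a_\lambda=-n\lambda v.
\]
The first two give $a_\lambda\in\A$. By the third, $K_\lambda a_\lambda=n\lambda(Mt-Zv)$. This vector lies in the column space of $[D,W]$, to which $a-a_\lambda$ is orthogonal. That proves \eqref{eq:orth}, and so $a'K_\lambda a=a_\lambda'K_\lambda a_\lambda+(a-a_\lambda)'K_\lambda(a-a_\lambda)$.
\end{proof}

The next result is Theorem~1 of \citet{KS}, with uniqueness added in part~(i). The conditions on $C$ and $\alpha$ are implicit there, and Section~\ref{sec:necessity} shows that they cannot be dropped.

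\begin{theorem}\label{thm:main}
Let $C>0$.
\begin{enumerate}
\item[(i)] For every $\lambda\in(0,\infty)$, the weights $a_\lambda$ are the unique solution of
\begin{equation}\label{eq:problem}
\min_{a\in\R^n}a'a\quad\text{s.t.}\quad\sup_{\theta\in\Theta_C}\{a'M\theta-\beta\}\le B,
\qquad B=b(a_\lambda).
\end{equation}
\item[(ii)] If $0<\alpha\le1/2$, then $\inf_{\lambda>0}\chi(a_\lambda)=\inf_{a\in\A}\chi(a)$. Thus no valid fixed-length CI based on a linear estimator is shorter than the \textnormal{\texttt{regulaTE}} CI.
\end{enumerate}
For $C=0$, both conclusions hold with $a_s$ in place of $a_\lambda$.
\end{theorem}

Part~(i) uses \eqref{eq:key} at one value of $\lambda$. Part~(ii) holds the competitor $a$ fixed and lets $\lambda$ vary. Appendix~\ref{app:main} gives the proof.

\subsection{Existence of the optimal penalty}\label{sec:exist}

The definition of \texttt{regulaTE} presupposes a minimizer $\lambda_C^*$. The proof of Theorem~\ref{thm:main} does not need one, but the following supplement shows that the definition is never empty.

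\begin{proposition}\label{prop:exist}
Let $C>0$ and $0<\alpha\le1/2$. Then $\chi$ attains its minimum over $\A$, and every minimizer equals $a_\lambda$ for some $\lambda\in(0,\infty)$.
\end{proposition}

\subsection{Necessity of the conditions on $C$ and $\alpha$}\label{sec:necessity}

When $C=0$, the only solution of \eqref{eq:problem} is $a_s$, which need not equal $a_\lambda$. Indeed, suppose that $Z'a_s\ne0$ and that the long regression is defined, so that some $a\in\A$ has $Z'a=0$. Then \eqref{eq:key} gives $\norm{Z'a_\lambda}^2\le n\lambda\norm{a}^2$, and $a_\lambda\ne a_s$ for small $\lambda$.

For each $\alpha\in(1/2,1)$, part~(ii) can fail because added noise can shorten the interval. Take an unconfoundedness design with four units, treatment $D=(1,0,0,0)'$, a covariate $x=(0,0,1,1)'$, and $W=[\mathbf 1,x]$. For the average treatment effect, $V_x=1/4$ and $Z=-D$. The set $\A$ consists of the vectors $(1,-1,u,-u)'$ with $u\in\R$, and $b(a)=C$ for all of them. By \eqref{eq:key}, every ridge estimator has $u=0$. For fixed $a\in\A$, as $C\to\infty$,
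\[
\Phi\Big(\frac{\chi(a)-C}{s(a)}\Big)=1-\alpha+\Phi\Big(-\frac{\chi(a)+C}{s(a)}\Big)\longrightarrow1-\alpha,
\]
so $\chi(a)-C\to s(a)\Phi^{-1}(1-\alpha)$. Since $\Phi^{-1}(1-\alpha)<0$, the choice $u=1$ gives a strictly shorter interval than $u=0$ once $C$ is large. Confidence levels below $50\%$ are of no practical concern.

\section{Comparison with existing proofs}\label{sec:compare}

\subsection{The modulus of continuity}

\citet{KS} first express $a_\lambda$ through the residuals of a penalized regression of $D$ on the other regressors. They treat separately the case in which the penalized coefficients vanish. Otherwise, they use the first-order conditions of that regression to match the bias formula of \citet[Theorem~2.1]{AKK}. Optimality then comes from that theorem, and hence from the general theory of convex Gaussian models. The claim about CIs relies further on the statement that the ridge family spans the frontier.

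The present proof needs neither the auxiliary regression nor the general theory. That theory does deliver more, including nonquadratic constraints and efficiency bounds relative to nonlinear procedures, but Theorem~\ref{thm:main} involves neither.

\subsection{Lagrange multipliers}

A more direct route, in the manner of \citet{AK21}, minimizes $\norm{a}^2$ over $\A$ subject to $b(a)^2\le B^2$ and varies $B$. Its easy direction, that a minimizer of the Lagrangian solves a constrained problem, is the same as part~(i) here. Part~(ii) calls for the converse, so one must produce a solution and a multiplier for each $B$. Three cases arise.
\begin{enumerate}
\item For large $B$ the multiplier is zero, and the solution must be identified with the limit of $a_\lambda$ as $\lambda\to\infty$.
\item For intermediate $B$, the Karush--Kuhn--Tucker theorem supplies a positive multiplier under Slater's condition.
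\item At the smallest attainable bias, Slater's condition fails and a multiplier need not exist. The solution must be identified with the limit as $\lambda\to0$, where $G_\lambda$ becomes singular if the long regression is unidentified.
\end{enumerate}
Applying the intermediate value theorem to $b(a_\lambda)$ would avoid the multipliers but would leave the two boundary cases. The proof in Appendix~\ref{app:main} replaces all three cases with one covering of $(0,\infty)$ by two open sets. It does not use even the existence of the two limits.

\section{Conclusion}\label{sec:conclusion}

The finite-sample optimality of \texttt{regulaTE} follows from two properties of the ridge weights: they minimize a weighted sum of variance and squared worst-case bias, and they move continuously with the penalty. Normality enters only through the formula for coverage. The same argument shows that the ridge family achieves the infimum over $\A$ of any criterion that is continuous and nondecreasing in $b(a)$ and $s(a)$, such as worst-case mean squared error.

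\appendix
\section{Proofs of Main Results}

Both proofs use only Section~\ref{sec:setup} and Lemma~\ref{lem:ridge}, and neither depends on the other.

\subsection{Proof of Theorem~\ref{thm:main} for Section~\ref{sec:tradeoff}}\label{app:main}

\begin{proof}
(i) Since $C>0$, Section~\ref{sec:linear} shows that $a$ is feasible in \eqref{eq:problem} exactly when $a\in\A$ and $\norm{Z'a}\le\norm{Z'a_\lambda}$. So $a_\lambda$ is feasible, and for any other feasible $a$ the strict form of \eqref{eq:key} gives $\norm{a_\lambda}<\norm{a}$.

(ii) Fix $a\in\A$ and $\epsilon>0$, and define
\[
U_1=\{\lambda>0:\norm{Z'a_\lambda}^2<\norm{Z'a}^2+\epsilon\},
\qquad
U_2=\{\lambda>0:\norm{a_\lambda}^2<\norm{a}^2+\epsilon\}.
\]
Both sets are open because $a_\lambda$ is continuous. They cover $(0,\infty)$, since a $\lambda$ outside both would violate \eqref{eq:key}. Neither is empty: by \eqref{eq:key}, $\lambda\in U_1$ when $n\lambda\norm{a}^2<\epsilon$, and $\lambda\in U_2$ when $\norm{Z'a}^2<n\lambda\epsilon$. As $(0,\infty)$ is connected, $U_1\cap U_2\ne\emptyset$.

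Now take any $h>\chi(a)$, so that $P(h,b(a),s(a))>1-\alpha$. By continuity, $\epsilon>0$ can be chosen so that
\[
P\Big(h,\ C\sqrt{\norm{Z'a}^2+\epsilon},\ \sigma\sqrt{\norm{a}^2+\epsilon}\Big)>1-\alpha\ge\tfrac12 .
\]
For $\lambda\in U_1\cap U_2$, \eqref{eq:mono} gives $P(h,b(a_\lambda),s(a_\lambda))>1-\alpha$, that is, $\chi(a_\lambda)<h$. Hence $\inf_{\lambda>0}\chi(a_\lambda)\le\inf_{a\in\A}\chi(a)$. The reverse inequality holds because $a_\lambda\in\A$.

Finally, let $C=0$. The feasible set of \eqref{eq:problem} is then $\A$, and $\chi(a)=\sigma\Phi^{-1}(1-\alpha/2)\norm{a}$. Since $a_s$ lies both in $\A$ and in the column space of $[D,W]$, every $a\in\A$ satisfies $\norm{a}^2=\norm{a_s}^2+\norm{a-a_s}^2$. Both conclusions follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist} for Section~\ref{sec:exist}}

The proof uses the standard device of linearizing a function of two criteria at its optimum.

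\begin{proof}
Consider the pairs $(a,h)\in\A\times[0,\chi(a_s)]$ with $P(h,b(a),s(a))\ge1-\alpha$. They form a nonempty closed set. The set is bounded because $\phi\le1/2$ gives $P(h,b,s)\le h/s$. Minimizing $h$ over it shows that $\chi$ attains its minimum over $\A$.

Let $a^*$ be any minimizer, and write $h=\chi(a^*)$, $b=b(a^*)$, and $s=s(a^*)$. Define $f(a)=P(h,b(a),s(a))$. Since $\chi(a)\ge h$ on $\A$, we have $f(a)\le1-\alpha=f(a^*)$ there. Also $h>b$, because $1-\alpha\ge1/2$. With $\phi_\pm=\phi((h\pm b)/s)$, the partial derivatives of \eqref{eq:P} at $(h,b,s)$ are
\[
P_s=-\frac{(h-b)\phi_-+(h+b)\phi_+}{s^2}<0,
\qquad
P_b=\frac{\phi_+-\phi_-}{s}.
\]
If $b>0$, then $P_b<0$, and the chain rule gives
\begin{equation}\label{eq:grad}
\nabla f(a^*)=-(c_1I_n+c_2ZZ')a^*,
\end{equation}
with $c_1=-\sigma^2P_s/s>0$ and $c_2=-C^2P_b/b>0$. If $b=0$, then $P_b=0$ and $Z'a^*=0$. Because $b(\cdot)$ is Lipschitz, $f$ is still differentiable at $a^*$, and \eqref{eq:grad} holds with the same $c_1$ and with $c_2=1$.

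Put $\lambda=c_1/(nc_2)\in(0,\infty)$, so that $\nabla f(a^*)=-c_2K_\lambda a^*$. Since $a^*$ maximizes $f$ on the affine set $\A$, which contains $a_\lambda$, it follows that $(a^*-a_\lambda)'K_\lambda a^*=0$. Subtracting \eqref{eq:orth} at $a=a^*$ leaves $(a^*-a_\lambda)'K_\lambda(a^*-a_\lambda)=0$, so $a^*=a_\lambda$.
\end{proof}

\end{document}
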